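# Nonlinear kernel density estimation for binned data: the cost of binning

Claude

*Autonomous unpublished manuscript*

The Blower–Kelsall density estimate is a fixed point of an operator which restores the observed bin proportions and then smooths with a Gaussian kernel of bandwidth $h$. Its statistical error is determined here for bins of mesh $\delta$ and general shape in $\mathbb R^d$. For every density, sample size and bandwidth, the $L^1$ and $L^2$ risks of every fixed point are at most a constant multiple of those of the standard kernel estimate, with bandwidth $\max(h,\delta)$, computed from the unbinned sample. For fine bins the multiple is $1+O(\delta/h)$. At small bandwidth the estimate is accurate to third order, up to a logarithm which cannot be removed, so its risk can be of smaller order than that of the best standard estimate. The proof uses an energy inequality for a nonlocal Schrödinger equation which holds uniformly as $h\to0$.

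*Keywords:* binned data; density estimation; kernel estimation; oracle inequality; smoothed EM algorithm

## 1. Introduction

This paper determines how much is lost when the estimate of Blower and Kelsall (2002), which sees only bin counts, replaces the kernel estimate from the full sample. Suppose that $x_1,\dots,x_N$ are independent with density $f$ on $\mathbb R^d$. Write $P_N$ for their empirical measure and $K_h$ for the centred Gaussian density with covariance $h^2I$. The standard estimate is $\tilde f_h=K_h*P_N$.

Rounded measurements and census records often come only as counts $n_j$ in regions $A_j$ that the statistician did not choose. Put $p_j=n_j/N$, and let $A$ be the union of the occupied bins. The binning operator $B$ and the operator $T$ are

$$Bg=\sum_{j:\,p_j>0}p_j\frac{g\,\mathbb I_{A_j}}{\int_{A_j}g},\qquad Tg=K_h*Bg. \tag{1.1}$$

Blower and Kelsall estimate $f$ by a fixed point $\hat f=T\hat f$. They prove that one exists, and that on the line the scheme $\hat f_{k+1}=T\hat f_k$ converges under certain inequalities on the counts, bins and bandwidth. Their stated aim is to come close to the unbinned estimate, and their simulations suggest that this is achieved even for coarse bins. They also observe that as $h\to0$ the estimate approaches a mass-preserving curve resembling a histospline.

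The scheme is an instance of the smoothed EM algorithm of Silverman *et al.* (1990). Braun *et al.* (2005) and Fan *et al.* (2011) derived it from local likelihood and obtained convergence for large bandwidth. Crucinio *et al.* (2023) proved existence of fixed points for a continuous version of the algorithm. Stochastic variants are used to map administrative data (Groß *et al.* 2017; Erfurth *et al.* 2022), and the estimate remains a benchmark for new methods (Danisman *et al.* 2026). We know of no published bound on its statistical error. One obstacle is that $\hat f$ is not known to optimize any criterion, unlike the nonlinearly smoothed estimate of Eggermont and LaRiccia (1995).

For linear binned estimates there are expansions of the error when $f$ is smooth and $\delta/h$ is small (Scott and Sheather 1985; Hall and Wand 1996). These do not describe coarse bins: with bins of width $0.3$, the best bandwidths in Blower and Kelsall's Table 2 lie between $0.024$ and $0.128$. Histosplines (Minnotte 1998) attain high order but may be negative. Tobler (1979) imposes positivity as a constraint, and Koo and Kooperberg (2000) obtain it by working on the logarithmic scale.

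We suppose that the $A_j$ form a Borel partition of $\mathbb R^d$, empty bins included, and that

$$\operatorname{diam}A_j\le\delta,\qquad A_j\text{ contains the open ball with centre }z_j\text{ and radius }\kappa\delta. \tag{1.2}$$

The bins need not be convex or connected, and their boundaries may be arbitrarily rough. We establish the following.

**Theorem 1.1.** *Let $r=1$ or $2$, and $H=\max(h,\delta)$. For every density $f\in L^r$, every $N$, every $h>0$ and every measurable choice of fixed point $\hat f$,*

$$\mathbb E\|\hat f-\tilde f_H\|_r^r\le C\Big(\frac\delta H\Big)^r\,\mathbb E\|\tilde f_H-f\|_r^r, \tag{1.3}$$

*where $C$ depends only upon $d$ and $\kappa$.*

Thus binning multiplies the risk of $\tilde f_H$ by at most $1+C'\delta/H$. In particular, by the theorem of Devroye (1983) for $\tilde f_H$, the estimate $\hat f$ is $L^1$ consistent for every $f$ when $H\to0$ and $NH^d\to\infty$, however small $h/\delta$ may be.

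For coarse bins more is true. Let $\pi_j=\int_{A_j}f$, and put

$$\omega(t)=\sup_{|y|\le t}\int|f(x+3y)-3f(x+2y)+3f(x+y)-f(x)|\,\mathrm dx,\qquad \Omega(\delta)=\sum_{i=0}^\infty8^{-i}\omega(2^i\delta).$$

**Theorem 1.2.** *Let $\Lambda\ge1$ and $0<h\le\Lambda\delta$. For all counts, every fixed point $\hat f$ and every density $f$,*

$$\|\hat f-K_h*f\|_1\le\|B\hat f-f\|_1\le C\Big\{\Omega(\delta)+\sum_j|p_j-\pi_j|\Big\}, \tag{1.4}$$

*where $C$ depends only upon $d$, $\kappa$ and $\Lambda$.*

No lower bound on $f$ or on the counts is required. The sum in (1.4) is itself a lower bound for $\|B\hat f-f\|_1$. For $f\in C_c^\infty$ we have $\Omega(\delta)=O(\delta^3\log(1/\delta))$, and Proposition 4.6 shows that this order is attained, including the logarithm.

**Corollary 1.3.** *Let $f$ have compact support and $\omega(t)=O(t^s)$, where $0<s<3$. If $h\le\delta^{3/2}\le1$, then*

$$\mathbb E\|\hat f-f\|_1=O\big(\delta^s+(N\delta^d)^{-1/2}\big).$$

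*If moreover $s>2$ and $N^{-1/(4+d)}\ll\delta\ll N^{-2/\{s(4+d)\}}$, with $\kappa$ fixed, then*

$$\frac{\mathbb E\|\hat f-f\|_1}{\inf_{t>0}\mathbb E\|\tilde f_t-f\|_1}\to0\qquad(N\to\infty).$$

So the estimate from coarsely binned data can beat the estimate that it was designed to imitate. Non-negative estimates of high order are known for unbinned data (Terrell and Scott 1980); here the bias correction comes from the fixed-point equation itself.

Section 2 gives bounds on the fixed points. The main technical result is the stability theorem of Section 3. Theorem 1.2 is proved in Section 4, and Theorem 1.1 and Corollary 1.3 in Section 5. Section 6 extends (1.4) to the iterates, and Section 7 identifies the limit $h\to0$. We do not prove that the fixed point is unique when the bins are coarse, and the theorems do not need it. Nor do we treat bins of widely differing sizes, for which $\kappa$ is small.

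## 2. Bounds on the fixed points

In Sections 2–4, $(p_j)$ is any probability vector of finite support. Write $Kg=K_h*g$, and let $\mathbb M$ be the set of densities $\mu$ with $\int_{A_j}\mu=p_j$ for all $j$. The relations $\mu=B\hat f$ and $\hat f=K\mu$ match the fixed points of $T$ with those of $BK$ in $\mathbb M$.

On the bounded set $A$, the functions $K\mu$ with $\mu\in\mathbb M$ are equicontinuous and uniformly bounded above and away from zero. Hence $BK$ maps the closed convex set $\mathbb M\subset L^1$ continuously into a compact subset. Schauder's theorem gives a fixed point, as in Blower and Kelsall (2002).

By a change of scale we take $\delta=1$ and $h\le\Lambda$. The positive constants $c,C$ depend only upon $d,\kappa,\Lambda$ unless stated otherwise. The bins have volume between $c$ and $C$, and a unit ball meets at most $C$ of them. For a bounded non-negative sequence $b=(b_j)$, put

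$$b^*(x)=\sum_jb_j\mathrm e^{-|x-z_j|}.$$

Then $b^*(x+y)\le\mathrm e^{|y|}b^*(x)$, and $b_j\le\mathrm e\,b^*$ on $A_j$.

Let $L=h^{-2}(K-I)$ and $\mathrm d\nu=h^{-2}K_h(x-y)\,\mathrm dx\,\mathrm dy$, and define

$$\mathcal E(v)=-\int vLv=\frac12\iint\{v(x)-v(y)\}^2\,\mathrm d\nu.$$

Uniformly in $h\le\Lambda$ we have

$$h^{-2}\int|y|^2\mathrm e^{5|y|}K_h(y)\,\mathrm dy\le C. \tag{2.1}$$

Write $\nabla^i\varphi$ for the array of derivatives of order $i$. Taylor's theorem and (2.1) give

$$|L\varphi(x)|\le Ca\qquad\text{if }|\nabla^2\varphi(x+y)|\le a\mathrm e^{2|y|}\text{ for all }y. \tag{2.2}$$

The Fourier multiplier of $-L$ satisfies

$$c\min(|\xi|^2,h^{-2})\le h^{-2}\big(1-\mathrm e^{-h^2|\xi|^2/2}\big)\le|\xi|^2/2. \tag{2.3}$$

For $0\le\rho\le1$, call $\mu\in\mathbb M$ *$\rho$-stationary* if it is positive exactly on $A$ and the logarithm of $w=\mu/K\mu$ oscillates by at most $\rho h^2/\delta^2$ on each occupied bin. The fixed points of $BK$ are $0$-stationary. On $A$ we have

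$$L\mu+V\mu=0,\qquad V=h^{-2}(1-1/w).$$

Let $V_j=p_j^{-1}\int_{A_j}V\mu$. At a fixed point the potential $V$ equals $V_j$ throughout $A_j$.

**Lemma 2.1.** *If $\mu$ is $\rho$-stationary, then $\mu\le Cp^*$, and on each occupied bin*

$$p_j|V_j|\le Cp^*(z_j),\qquad|V-V_j|\le C\rho(1+|V_j|).$$

*Proof.* We use Barta's argument for the principal eigenvalue. If $\varphi\in L^2$ vanishes off $A$, then symmetrization and the inequality of the means give

$$\int_A\frac{\varphi^2}w=\iint_{A\times A}K_h(x-y)\varphi(x)^2\frac{\mu(y)}{\mu(x)}\,\mathrm dx\,\mathrm dy\ge\int\varphi K\varphi. \tag{2.4}$$

Fix a smooth $\psi\ge0$, supported in $\{|x|<\kappa\}$, with $\int\psi^2=1$, and let $\psi_j=\psi(\cdot-z_j)$. By Plancherel's formula and Jensen's inequality, $\int\psi_jK\psi_j\ge\exp(-\frac12h^2\int|\nabla\psi|^2)$. Hence $\inf_{A_j}w\le\mathrm e^{Ch^2}$. By stationarity, $w\le\mathrm e^{C_0h^2}$ on $A$ with $C_0=C+1$.

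Thus $\mu\le\mathrm e^{C_0h^2}K\mu$ everywhere. Iterate this $n=\lceil h^{-2}\rceil$ times. As $1\le nh^2\le1+\Lambda^2$, we obtain $\mu\le CK^n\mu\le Cp^*$.

We also have $V\le h^{-2}\log w\le C_0$. Take $\varphi=\exp\{-(1+|x-z_j|^2)^{1/2}\}$. Since $L\mu\ge0$ off $A$, (2.2) gives

$$0\le c\,p_j(C_0-V_j)\le\int_A\varphi(C_0-V)\mu\le\int\varphi(C_0\mu+L\mu)=\int\mu(C_0\varphi+L\varphi)\le Cp^*(z_j).$$

As $p_j\le p^*(z_j)$, the bound on $V_j$ follows. Finally, the ratio of $1-h^2V=1/w$ to its mean $1-h^2V_j$ lies between $\mathrm e^{-\rho h^2}$ and $\mathrm e^{\rho h^2}$, which gives the last inequality. □

## 3. Stability

We compare $\mu$ with a slowly varying positive function $g$. The potential is unknown and need not be small, so the usual energy estimate for $\mu-g$ fails. We use instead the test function $1-g/\mu$. It makes $V$ appear only against $\mu-g$, whose integral over each bin is known.

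This device is related to Moser's logarithmic estimate, of which Di Castro *et al.* (2016) give a nonlocal form. The exponential weights below follow Agmon (1982). Let $\mathbb E_{\mathbb A}$ denote averaging over each bin.

**Lemma 3.1.** *Every $v\in L^2$ satisfies $\|v\|_2^2\le C\{\mathcal E(v)+\|\mathbb E_{\mathbb A}v\|_2^2\}$.*

*Proof.* Let $S$ be convolution with $K_\lambda$, where $\lambda\ge1$. Then $|(I-\mathbb E_{\mathbb A})Su|$ is at most the convolution of $|u|$ with $\sup_{|y|\le1}|\nabla K_\lambda(\cdot+y)|$, whose integral is at most $C/\lambda$. Fix $\lambda$ so that $(I-\mathbb E_{\mathbb A})S$, and hence its adjoint $S(I-\mathbb E_{\mathbb A})$, has norm at most $\frac12$ on $L^2$. Then

$$\|v\|_2\le\|v-Sv\|_2+\|\mathbb E_{\mathbb A}v\|_2+\tfrac12\|v\|_2,$$

and $\|v-Sv\|_2^2\le C\mathcal E(v)$ by (2.3). □

**Lemma 3.2.** *For $a,b>0$ and $s,t\ge0$,*

$$(b-a)\Big\{t^2\Big(1-\frac1b\Big)-s^2\Big(1-\frac1a\Big)\Big\}\ge\frac{\min(s,t)^2}2\,\frac{(b-a)^2}{ab}-3(t-s)^2\{(a-1)^2+(b-1)^2\}.$$

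*This remains true when $a=s=0$ or $b=t=0$, if terms with a vanishing factor $s$, $t$ or $\min(s,t)$ are read as zero.*

*Proof.* By symmetry take $s\le t$. The left-hand side equals

$$s^2(b-a)^2/(ab)+(t^2-s^2)(b-a)(b-1)/b.$$

The last term is non-negative unless $b$ lies between $a$ and $1$. In that case

$$|b-1|\le|a-1|,\qquad|1-a/b|\le|a-1|,\qquad|b-1|/\sqrt b\le|a-1|/\sqrt a.$$

So $m=|b-a||b-1|/b$ is bounded both by $(a-1)^2$ and by $|a-1||b-a|/\sqrt{ab}$. Therefore

$$(t^2-s^2)m=2s(t-s)m+(t-s)^2m\le\frac{s^2(b-a)^2}{2ab}+3(t-s)^2(a-1)^2.$$

The degenerate cases follow by continuity in $a$ or $b$. □

**Theorem 3.3.** *There exist $\gamma\in(0,\frac12]$ and $C$ with the following property. Let $\mu$ be $\rho$-stationary. Let $g$ be smooth, positive and integrable with $|\nabla g|\le\gamma g$, and let $W_j$ be real numbers. Put $\alpha_j=\int_{A_j}g$, and suppose that the numbers*

$$b_j=|p_j-\alpha_j|+\sup_{A_j}|Lg+W_jg|+\rho\alpha_j$$

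*are bounded. Then for every $z\in\mathbb R^d$, with $\chi(x)=\mathrm e^{-\gamma|x-z|}$,*

$$\|\chi(\mu-g)\|_2\le C\|\chi b^*\|_2. \tag{3.1}$$

*Consequently*

$$\|\mu-g\|_r\le C\Big(\sum_jb_j^r\Big)^{1/r},\qquad r=1,2. \tag{3.2}$$

*Proof.* Until $\gamma$ is fixed in Step 4, the constants do not depend upon it. Write

$$u=\mu-g,\quad q=\mu/g,\quad M=b^*,\quad X=\|\chi u\|_2,\quad Y=\|\chi M\|_2,\quad Z=\chi(\gamma|u|+M).$$

The functions $\mu$, $g$ and $M$ are bounded, so $X$ and $Y$ are finite. Also $M>0$, since there are empty bins.

*Step 1: regular bins.* Since $p_j\le\alpha_j+b_j$ and $\gamma\le\frac12$, we have $p^*\le Cg+M$. By Lemma 2.1, $|u|\le C(g+M)$.

Call a bin *regular* if it meets $\mathcal G=\{M<\theta g\}$. Such a bin has $b_j\le C\theta\alpha_j$, and we fix $\theta>0$ so that this is at most $\alpha_j/2$. Then

$$p_j\ge\alpha_j/2\quad\text{and}\quad M+p^*\le Cg\qquad\text{on each regular bin.} \tag{3.3}$$

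So regular bins are occupied, and on them Lemma 2.1 gives $q\le C$, $|V|\le C$ and $|V-V_j|\le C\rho$.

Let $\tau=(1-M/(\theta g))_+$, which vanishes off $\mathcal G$. The logarithm of $1-\tau=\min\{1,M/(\theta g)\}$ is Lipschitz with constant $2$. Hence

$$(1-\tau)|u|\le CM,\qquad|\tau(x)-\tau(y)|\le(\mathrm e^{2|x-y|}-1)\{1-\tau(x)\}. \tag{3.4}$$

For $\sigma=\tau\chi$ it follows that

$$|\sigma(x)-\sigma(y)|\,|u(x)|\le C|x-y|\mathrm e^{2|x-y|}Z(x), \tag{3.5}$$

$$|\sigma-\chi(z_j)|\,|u|\le CZ\qquad\text{on }A_j. \tag{3.6}$$

*Step 2: the energy inequality.* Let $\varphi=\sigma^2(1-1/q)$ on $\mathcal G$, and $\varphi=0$ elsewhere. This is bounded, because $\mu$ is bounded away from zero on $A$. We have

$$(gL\mu-\mu Lg)(x)=h^{-2}\int K_h(x-y)g(x)g(y)\{q(y)-q(x)\}\,\mathrm dy.$$

On $A$ the left-hand side is $-\mu\Xi$, where $\Xi=Vg+Lg$. Multiply by $-\varphi(x)$, integrate and symmetrize. Since $\varphi\mu=\sigma^2u$, we obtain

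$$\frac12\iint g(x)g(y)\{q(y)-q(x)\}\{\varphi(y)-\varphi(x)\}\,\mathrm d\nu=\int_{\mathcal G}\sigma^2u\,\Xi=:\mathcal I.$$

Put $a(x,y)=\min\{\sigma(x),\sigma(y)\}\{g(x)g(y)\}^{1/2}$. Apply Lemma 3.2 to the values of $q$ and $\sigma$ at $x$ and $y$. Where $a(x,y)>0$, both values of $q$ are at most $C$. The error term is controlled by (3.5), (2.1) and $g(y)\le\mathrm e^{|x-y|}g(x)$. Thus

$$\iint a(x,y)^2\{q(x)-q(y)\}^2\,\mathrm d\nu\le C(|\mathcal I|+\|Z\|_2^2).$$

Now let $v=\sigma u=\sigma g(q-1)$. By (3.5) and $|\nabla g|\le\gamma g$,

$$|v(x)-a(x,y)\{q(x)-1\}|\le C|x-y|\mathrm e^{2|x-y|}Z(x).$$

The same holds with $x$ and $y$ interchanged, and $a$ is symmetric. Hence

$$\mathcal E(v)\le C(|\mathcal I|+\|Z\|_2^2). \tag{3.7}$$

*Step 3: the potential.* On a regular bin $A_j$ there are two expressions for $\Xi$:

$$\Xi=-(Lu+Vu),\qquad\Xi=(V_j-W_j)g+O(b_j).$$

Integrate both against the function $\psi_j$ of Lemma 2.1, for which $|L\psi_j|\le C\mathrm e^{-|x-z_j|}$ by (2.2). With $c_j=(V_j-W_j)g(z_j)$ and $U=\mathrm e^{-|\cdot|}*|u|$, we find that $|c_j|\le C(U+M)$ throughout $A_j$. So on this bin

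$$|\Xi|\le C(U+M),\qquad|\Xi-c_j|\le C(\gamma U+M).$$

Writing $\chi_j=\chi(z_j)$, we split

$$\int_{A_j}\sigma^2u\,\Xi=\int_{A_j}(\sigma^2-\chi_j^2)u\,\Xi+\chi_j^2\int_{A_j}u(\Xi-c_j)+\chi_j^2c_j(p_j-\alpha_j).$$

By (3.6) and $|p_j-\alpha_j|\le b_j$, the modulus of this is at most

$$C\int_{A_j}\chi^2\big\{(\gamma|u|+M)(U+M)+|u|(\gamma U+M)\big\}.$$

Young's inequality gives $\|\chi U\|_2\le CX$, since $\gamma\le\frac12$. Summing over the regular bins, we obtain

$$|\mathcal I|\le C(\gamma X^2+XY+Y^2). \tag{3.8}$$

*Step 4: conclusion.* By (3.6), $|\int_{A_j}v|\le C\int_{A_j}Z$ for every bin, so $\|\mathbb E_{\mathbb A}v\|_2\le C\|Z\|_2$. Also $\|Z\|_2\le\gamma X+Y$, and $X\le\|v\|_2+CY$ by (3.4). Lemma 3.1, (3.7) and (3.8) now give

$$X^2\le C(\gamma X^2+XY+Y^2).$$

Fixing $\gamma$ with $C\gamma\le\frac12$ proves (3.1).

For $r=2$, (3.2) follows on integrating the square of (3.1) over $z$, since $\|b^*\|_2^2\le C\sum b_j^2$. For $r=1$, (3.1) and Minkowski's inequality give

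$$\int_{|x-z|\le1}|u|\le CX\le C\sum_jb_j\mathrm e^{-\gamma|z-z_j|},$$

and we integrate over $z$. □

**Corollary 3.4.** *If $h\le\Lambda\delta$, then every fixed point $\hat f$ and every density $f\in L^2$ satisfy*

$$\|B\hat f-f\|_2^2\le C\Big\{\|K_\delta*f-f\|_2^2+\delta^{-d}\sum_j(p_j-\pi_j)^2\Big\}.$$

*Proof.* Take $\delta=1$. Let $R$ be the probability density proportional to $\exp\{-(1+|\gamma x|^2)^{1/2}\}$, and apply (3.2) with $g=R*K_1*f$ and $W_j=0$. The function $\Theta=R*|\nabla^2K_1*f|$ dominates $|\nabla^2g|$ and satisfies $\Theta(x+y)\le\mathrm e^{|y|}\Theta(x)$. So $\sup_{A_j}|Lg|^2\le C\int_{A_j}\Theta^2$ by (2.2). Also $\sum(\pi_j-\alpha_j)^2\le C\|g-f\|_2^2$. Finally, Plancherel's formula gives $\|g-f\|_2+\|\Theta\|_2\le C\|K_1*f-f\|_2$. □

## 4. Accuracy of third order

To use Theorem 3.3 we must approximate $f$, which may have zeros, by a function with small logarithmic gradient. Convolution with a positive kernel does this only to second order. The next lemma, an integrated relative of the higher-order Glaeser inequalities (Ghisi and Gobbino 2013), allows us to go further.

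**Lemma 4.1.** *For smooth real $F\in W^{3,1}(\mathbb R^d)$ and $\ell>0$,*

$$\int(\ell|\nabla F|-F)_+\le C\big(\|F_-\|_1+\ell^3\|\nabla^3F\|_1\big).$$

*Proof.* The integrand is at most $d^{-1}\sum_i(d\ell|\partial_iF|-F)_+$. By Fubini's theorem and scaling, we may take $d=\ell=1$. Put

$$\zeta(x)=F_-(x-2)+F_-(x+2)+\int_{x-2}^{x+2}|F'''|.$$

Taylor's formula for $F(x\pm2)$ gives $2|F'|-F\le2F''+2\zeta$. On $S=\{|F'|>F\}$, both $|F'|$ and $|F'|-F$ are at most $2|F'|-F$. They are therefore at most $3F''$ on $S'=S\cap\{F''>2\zeta\}$, and at most $6\zeta$ on $S\setminus S'$. It remains to bound $\int_{S'}F''$.

If $x,y\in S'$ and $y\ge x+16$, then $F''(x)\le2\int_x^y|F'''|$. For otherwise $F''$ stays between $\frac12F''(x)$ and $\frac32F''(x)$ on $[x,y]$, and

$$8F''(x)\le F'(y)-F'(x)\le3F''(y)+3F''(x)\le\tfrac{15}2F''(x),$$

although $F''(x)>0$. Also $F''(x)\le\int_x^\infty|F'''|$. Hence the sum of $F''$ over $S'\cap(x_0+16\mathbb Z)$ is at most $2\|F'''\|_1$. Integrate over $0\le x_0<16$. □

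In the next three results $\gamma\in(0,\frac12]$ is arbitrary, and the constants may depend upon it. We use the theorem of Johnen and Scherer (1977) that there exists $F\in W^{3,1}(\mathbb R^d)$ with

$$\|F-f\|_1+\|\nabla^3F\|_1\le C_d\,\omega(1). \tag{4.1}$$

Since $\omega(1)>0$, we can take $F$ smooth by mollifying. We recall also that $\omega\le8$ and $\omega(2t)\le8\omega(t)$.

**Lemma 4.2.** *For each $t>0$ there exist a smooth $G_t>0$ and a function $\Theta_t$ such that*

$$t|\nabla G_t|+t^2|\nabla^2G_t|\le\gamma G_t,\qquad t^3|\nabla^3G_t|\le\Theta_t,\qquad\Theta_t(x+y)\le\mathrm e^{|y|/t}\Theta_t(x),$$

*and $\|G_t-f\|_1+\|\Theta_t\|_1\le C\omega(t)$.*

*Proof.* By scaling take $t=1$. Let $\phi$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders one and two. Put $G'=\phi*F$, so that $\|G'-f\|_1\le C\omega(1)$ by (4.1) and Taylor's formula.

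Let a bar denote the mean over the unit ball centred at $x$. Then $|\nabla G'|+|\nabla^2G'|\le C\overline{|\nabla F|}$, and Poincaré's inequality gives $|G'-\bar F|\le C\overline{|\nabla F|}$. So, for a large constant $\ell$,

$$\gamma^{-1}(|\nabla G'|+|\nabla^2G'|)\le G'+\bar E,\qquad E=(\ell|\nabla F|-F)_+.$$

As $F_-\le|F-f|$, Lemma 4.1 shows that $\|E\|_1\le C\omega(1)$.

Let $R(x)=a\exp\{-(1+|\varepsilon x|^2)^{1/2}\}$. Choose $\varepsilon\le1$ so that $|\nabla R|+|\nabla^2R|\le\gamma R/2$, and then a constant $a$ so large that $R*E\ge2\bar E$. Put $G''=R*E+\omega(1)R$ and $G_1=G'+G''$. Then

$$\gamma^{-1}(|\nabla G_1|+|\nabla^2G_1|)\le G'+\bar E+\tfrac12G''<G_1.$$

The remaining properties hold with $\Theta_1=C(R*|\nabla^3F|+G'')$. □

**Lemma 4.3.** *The functional $\Phi(G)=\int|\nabla G||\nabla^2G|/G$ satisfies $\Phi(G_1)\le C\Omega(1)$.*

*Proof.* On the convex cone $\{a_0>0,\ 0\le ta_1\le a_0,\ 0\le t^2a_2\le a_0\}$, the derivative of $a_1a_2/a_0$ with respect to $a_i$ has modulus at most $t^{i-3}$. The triple $(G,|\nabla G|,|\nabla^2G|)$ lies in this cone for $G=G_t$ and for $G=G_{2t}$. With $D=G_t-G_{2t}$, the interpolation inequality for intermediate derivatives gives

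$$|\Phi(G_t)-\Phi(G_{2t})|\le\sum_{i=0}^2t^{i-3}\|\nabla^iD\|_1\le C\big(t^{-3}\|D\|_1+\|\nabla^3D\|_1\big)\le Ct^{-3}\omega(t).$$

Moreover $\Phi(G_t)\le t^{-3}\|G_t\|_1\to0$ as $t\to\infty$. Sum over $t=1,2,4,\dots$. □

**Proposition 4.4.** *With $g=G_1$ and $W_j=-Lg(z_j)/g(z_j)$,*

$$\|g-f\|_1+\sum_j\sup_{A_j}|Lg+W_jg|\le C\Omega(1).$$

*Proof.* Let $D_j\supset A_j$ be the closed unit ball about $z_j$, and $\Theta=\Theta_1$. For $x\in D_j$,

$$Lg(x)+W_jg(x)=\{Lg(x)-Lg(z_j)\}+W_j\{g(x)-g(z_j)\}.$$

By (2.2), $|\nabla Lg|\le C\Theta$, so the first bracket is at most $C\int_{D_j}\Theta$ in modulus. On $D_j$ the map $\nabla g$ lies within $C\Theta(z_j)$ of an affine map. All norms on affine maps are equivalent, so the second bracket is at most $C\int_{D_j}(|\nabla g|+\Theta)$ in modulus.

Next, (2.2) gives both $|W_j|\le C$ and

$$|W_j|\le C\{|\nabla^2g(y)|+\Theta(y)\}/g(y),\qquad y\in D_j.$$

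Use the first bound against $\Theta$ and the second against $|\nabla g(y)|$. As $|\nabla g|\le g$, we obtain

$$\sup_{A_j}|Lg+W_jg|\le C\int_{D_j}\Big(\Theta+\frac{|\nabla g||\nabla^2g|}g\Big).$$

The $D_j$ have bounded overlap, so Lemmas 4.2 and 4.3 finish the proof. □

Since $\sum|p_j-\alpha_j|\le\sum|p_j-\pi_j|+\|g-f\|_1$ and $\sum\alpha_j\le C$, Proposition 4.4 and (3.2) give the following.

**Theorem 4.5.** *If $h\le\Lambda\delta$ and $\mu$ is $\rho$-stationary, then every density $f$ satisfies*

$$\|\mu-f\|_1\le C\Big\{\Omega(\delta)+\sum_j|p_j-\pi_j|+\rho\Big\}.$$

Theorem 1.2 is the case $\rho=0$, because $\hat f-K_h*f=K_h*(B\hat f-f)$. We now show that it is sharp.

**Proposition 4.6.** *Let $f\in C_c^\infty(\mathbb R)$ be a density equal to $x^2$ on $[-\frac12,\frac12]$. Let $A_j$ be the interval of length $\delta$ centred at $j\delta$, and $p_j=\pi_j$. There exists $c>0$ such that, for small $\delta$ and all $h\le\delta$, every fixed point satisfies*

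$$\|B\hat f-f\|_1\ge c\,\delta^3\log(1/\delta).$$

*Proof.* We work in the original units, with $\mu=B\hat f$ and $2\le j\le1/(4\delta)$. As $f(y)\le Cy^2$ for all $y$, we have $\sum_ip_i\mathrm e^{-|i-j|}\le Cp_j$. So $|V_j|\le C\delta^{-2}$ by Lemma 2.1.

Let $\varphi\not\equiv0$ be smooth, odd, supported in $(-\frac12,\frac12)$ and non-negative on $(0,\infty)$. Put $\varphi_j(x)=(j\delta/x)^2\varphi(x/\delta-j)$. Then $\int\varphi_jf=0$ and $\int\varphi_j\le-c\delta/j$. Also $Lf=1+O(\delta^2)$ on the support of $\varphi_j$. Since $L\mu+V_j\mu=0$ there, (2.2) gives, for small $\delta$,

$$\frac{c\delta}j\le\Big|\int\varphi_j(Lf+V_jf)\Big|=\Big|\int(L\varphi_j+V_j\varphi_j)(f-\mu)\Big|\le\frac C{\delta^2}\int\mathrm e^{-|x/\delta-j|}|f-\mu|\,\mathrm dx.$$

Sum over $j$. □

## 5. Comparison with the unbinned estimate

In this section we choose the scale so that $H=1$. For a random function $Z$ write $[Z]_r=(\mathbb E\|Z\|_r^r)^{1/r}$. Let $m_N(t)=\min\{t,(t/N)^{1/2}\}$, and put

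$$\beta_r=\|K_1*f-f\|_r,\qquad\Sigma_1=\sum_Qm_N\Big(\int_Qf\Big),\qquad\Sigma_2=N^{-1/2},$$

where $Q$ runs over the unit lattice cubes. The first lemma is of a standard kind; compare Devroye and Györfi (1985).

**Lemma 5.1.** (i) *If $\Gamma$ is non-random and $|\Gamma(x,y)|\le a\mathrm e^{-|x-y|}$, then*

$$\Big[\int\Gamma(\cdot,y)\{P_N(\mathrm dy)-f(y)\,\mathrm dy\}\Big]_r\le Ca\Sigma_r.$$

(ii) *We have $\beta_r+\Sigma_r\le C[\tilde f_1-f]_r$.*

*Proof.* (i) For $r=2$, integrate the variance. For $r=1$, first and second moments show that the contribution of $y\in Q$ has mean modulus at most $2\sup_{y\in Q}|\Gamma(x,y)|\,m_N(\int_Qf)$. Integrate in $x$ and sum over $Q$.

(ii) Jensen's inequality gives $\beta_r\le[\tilde f_1-f]_r$. Let $\mathcal F$ be the Fourier transform and $m=\mathrm e^{-|\xi|^2/2}$. The case $r=2$ follows from

$$(2\pi)^d[\tilde f_1-f]_2^2=\int\Big\{(1-m)^2|\mathcal Ff|^2+\frac{m^2}N(1-|\mathcal Ff|^2)\Big\}\ge\frac1N\int\min(m,1-m)^2.$$

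For $r=1$ we may suppose that $\beta_1$ is below any given constant, since $\Sigma_1\le1$. Comparing $f$ with $K_{\sqrt n}*f$, we see that a ball of radius $2\sqrt d$ has probability at most $n\beta_1+Cn^{-d/2}$. We may suppose that this is at most $\frac12$ for a fixed large $n$.

Let $x\in Q$. Of two independent observations, the first lies in $Q$ and the second outside this ball about $x$ with probability at least $\frac12\int_Qf$. So the variance $v$ of $K_1(x-x_1)$ is at least $c\int_Qf$. A sum $S$ of $N$ independent centred variables, bounded by one and each of variance $v$, satisfies

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac{Nv}{(1+3Nv)^{1/2}}\ge\frac N2m_N(v).$$

Hence $c\Sigma_1\le[\tilde f_1-K_1*f]_1\le2[\tilde f_1-f]_1$. □

When $h=1$, let $J$ be convolution with $K_{1/\sqrt2}$, so that $K=J^2$. Write $g^{(j)}=g\mathbb I_{A_j}/\int_{A_j}g$.

**Lemma 5.2.** *There exists $\Lambda_d\ge1$, depending only upon $d$, such that for $\delta\le h=1$, all $\mu\in\mathbb M$ and all densities $\mu'$,*

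$$\|J(BK\mu-BK\mu')\|_r\le\tfrac12\Lambda_d\,\delta\,\|J(\mu-\mu')\|_r,\qquad r=1,2.$$

*Proof.* The constants here depend only upon $d$. A signed measure $\lambda$ with zero mass on each bin satisfies

$$|J\lambda(x)|\le C\delta\sum_j|\lambda|(A_j)\,\mathrm e^{-|x-z_j|}, \tag{5.1}$$

by the mean value theorem. For non-negative $g,g'$ the triangle inequality gives

$$\|g^{(j)}-g'^{(j)}\|_1\le2\int_{A_j}|g-g'|\Big/\int_{A_j}g. \tag{5.2}$$

With $w=p_j/\int_{A_j}K\mu$ on $A_j$, it follows that

$$|J(BK\mu-BK\mu')|\le C\delta\,\mathrm e^{-|\cdot|}*\big(w\,J|J(\mu-\mu')|\big).$$

If the bins that meet a unit cube $Q$ have total mass $m>0$, then $K\mu\ge cm$ on all of them. Hence $\int_Qw\le C$ for every $Q$, and so

$$\int\mathrm e^{-|x-y|}w(y)K_{1/\sqrt2}(y-y')\,\mathrm dy\le C\mathrm e^{-|x-y'|}.$$

Young's inequality completes the proof. □

*Proof of Theorem 1.1.* Let $\mu=B\hat f$. By Lemma 5.1(ii), it suffices to show that $[\hat f-\tilde f_1]_r\le C\delta(\beta_r+\Sigma_r)$.

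*Fine bins.* Suppose that $h=1$ and $\delta\le1/\Lambda_d$. Almost surely $Bf$ is defined, and

$$\mu-P_N=(BK\mu-BKf)+(BKf-Bf)+(Bf-P_N).$$

We apply $J$ to each term. By Lemma 5.2, the first then has norm at most

$$\tfrac12\|J(\mu-P_N)\|_r+C\delta\|J(P_N-f)\|_r,$$

and $[J(P_N-f)]_r\le C\Sigma_r$ by Lemma 5.1(i).

For the other terms we discard bins with $\pi_j=0$. By (5.1), $|J(BKf-Bf)|\le C\delta\int\Gamma(\cdot,y)P_N(\mathrm dy)$, where

$$\Gamma(x,y)=\mathrm e^{-|x-y|}\|f^{(j)}-(Kf)^{(j)}\|_1,\qquad y\in A_j.$$

By (5.2), $\int\Gamma(\cdot,y)f(y)\,\mathrm dy\le C\mathrm e^{-|\cdot|}*|Kf-f|$. So Lemma 5.1(i) gives $[J(BKf-Bf)]_r\le C\delta(\beta_r+\Sigma_r)$.

Next, $J(P_N-Bf)=\int\Gamma(\cdot,y)P_N(\mathrm dy)$, where now $\Gamma(x,y)=K_{1/\sqrt2}(x-y)-Jf^{(j)}(x)$ for $y\in A_j$. This kernel integrates to zero against $f(y)$, and is at most $C\delta\mathrm e^{-|x-y|}$ in modulus. So $[J(P_N-Bf)]_r\le C\delta\Sigma_r$.

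Absorbing $\frac12\|J(\mu-P_N)\|_r$, we obtain $[J(\mu-P_N)]_r\le C\delta(\beta_r+\Sigma_r)$. This suffices, as $\hat f-\tilde f_1=J^2(\mu-P_N)$.

*Coarse bins.* In the remaining case $1/\Lambda_d\le\delta\le1$ and $h\le\Lambda_d\delta$. We have

$$\hat f-\tilde f_1=K_h*(\mu-f)+(K_h*f-f)+(f-\tilde f_1).$$

The last term is controlled by Lemma 5.1(i). It is therefore enough to prove that

$$[\mu-f]_r\le C(\beta_r+\Sigma_r),\qquad\|K_h*f-f\|_r\le C\beta_r. \tag{5.3}$$

For $r=2$ this follows from Corollary 3.4, since $\mathbb E\sum(p_j-\pi_j)^2\le1/N$ and $\|K_t*f-f\|_2$ increases with $t$.

For $r=1$ we need a strong converse inequality in the sense of Ditzian and Ivanov (1993). With $K_0$ the unit point mass,

$$f=K_{\sqrt n}*f+\sum_{i<n}K_{\sqrt i}*(f-K_1*f).$$

A third difference of $K_{\sqrt i}$ with step at most one has total variation at most $C(1+i)^{-3/2}$. Letting $n\to\infty$ gives $\omega(1)\le C\beta_1$. By scaling and telescoping, $\omega(2^i)\le C\|K_{2^i}*f-f\|_1\le C4^i\beta_1$. Hence $\Omega(\delta)\le\Omega(1)\le C\beta_1$. Lemma 5.1(i), applied to the kernel of $\mathbb E_{\mathbb A}$, gives $\mathbb E\sum|p_j-\pi_j|\le C\Sigma_1$. So Theorem 1.2 yields the first part of (5.3).

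The measure $K_h-K_0-h^2(K_1-K_0)$ annihilates quadratic polynomials, and its total variation and third absolute moment are bounded. By (4.1) and Taylor's formula,

$$\|K_h*f-f\|_1\le h^2\|K_1*f-f\|_1+C\omega(1),\qquad0<h\le1. \tag{5.4}$$

This gives the second part of (5.3). □

*Proof of Corollary 1.3.* We return to the original units and let the constants depend upon $f$ and $s$. We have $\Omega(\delta)\le C\delta^s$. At most $C\delta^{-d}$ bins have $\pi_j>0$, so $\mathbb E\sum|p_j-\pi_j|\le C(N\delta^d)^{-1/2}$. After rescaling, (5.4) gives

$$\|K_t*f-f\|_1\le\tfrac14\|K_{2t}*f-f\|_1+C\omega(2t).$$

Here $\omega(t)\le Ct^{2s/3}$ for all $t$, and $2s/3<2$. On iterating, we obtain $\|K_h*f-f\|_1\le Ch^{2s/3}\le C\delta^s$. The first assertion now follows from Theorem 1.2.

For the second, evaluating the Fourier transform at one small frequency gives $\|K_t*f-f\|_1\ge c\min(1,t^2)$. For cubes $Q$ of side $t$, concavity of $m_N$ gives

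$$\sum_Qm_N\Big(\int_Qf\Big)\ge t^{-d}\int m_N(t^df)\ge c\min\{1,(Nt^d)^{-1/2}\}.$$

By Lemma 5.1(ii), $\inf_t\mathbb E\|\tilde f_t-f\|_1\ge cN^{-2/(4+d)}$. In the stated range, both $\delta^s$ and $(N\delta^d)^{-1/2}$ are of smaller order. □

## 6. The iteration scheme

Let $\hat f_0$ be any density with positive mass on each occupied bin. Put $\hat f_{k+1}=T\hat f_k$ and $\mu_k=B\hat f_k$, so that $\|\hat f_{k+1}-K_h*f\|_1\le\|\mu_k-f\|_1$. Write $\mathcal D=\Omega(\delta)+\sum|p_j-\pi_j|$.

**Theorem 6.1.** *For every density $f$ and all $k\ge1$ the following hold, with $C,\eta>0$ depending only upon $d$, $\kappa$ and $\Lambda$.*

(i) *If $h\ge\Lambda_d\delta$, then the fixed point is unique and $\|\hat f_k-\hat f\|_1\le2^{2-k}$.*

(ii) *If $\delta/\Lambda\le h\le\Lambda\delta$, then $\|\mu_k-f\|_1\le C(\mathcal D+\mathrm e^{-\eta k})$.*

(iii) *If $h\le\Lambda\delta$, then $\|\mu_k-f\|_1\le C\{\mathcal D+(\delta/h)^2\sup_A|\log(\mu_{k+1}/\mu_k)|\}$.*

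Part (i) is a version, uniform in the data, of the large-bandwidth results of Braun *et al.* (2005) and Fan *et al.* (2011). By (ii), at any fixed ratio $h/\delta$ the iterates reach the order of accuracy in (1.4) geometrically fast, from any start. Part (iii) justifies a stopping rule uniformly as $h/\delta\to0$.

The proof of (ii) uses a localized relative entropy, with its arguments in the opposite order to that of Blower and Kelsall. In this order binning does not increase it.

*Proof.* Part (i) follows from Lemma 5.2. On each bin, $\log(\mu_{k+1}/\mu_k)+\log(\mu_k/K\mu_k)$ is constant. So (iii) follows from Theorem 4.5 when its last term is at most $\frac12$, and is trivial otherwise.

For (ii) take $\delta=1$. Let $g$ and $W_j$ be as in Proposition 4.4, for a value of $\gamma$ to be chosen; until then the constants do not depend upon $\gamma$. Define $b_j$ (with $\rho=0$), $M$, $\chi$ and the regular bins as in Theorem 3.3. Put

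$$m=M/g,\qquad q=\mu_k/g,\qquad q'=\mu_{k+1}/g,\qquad\Pi\varphi=K(g\varphi)/Kg,$$

and let $\langle\cdot\rangle_j$ be the mean over $A_j$ with weight $g$. The operator $\Pi$ is Markov, and $\mathrm e^{-C\gamma}g\le Kg\le Cg$.

Since $h$ is comparable to one, $cp_j\le K\mu_k\le Cp^*$ on $A_j$ for all $k\ge0$. Hence $\mu_k\le Cp^*$ for $k\ge1$, and so $q,q'\le C(1+m)$.

By (3.3), on a regular bin the functions $\Pi q$ and $\tilde q=\Pi q/\langle\Pi q\rangle_j$ take values in a fixed compact subinterval of $(0,\infty)$ with $1$ in its interior. Choose $\Psi\in C^2(\mathbb R)$ equal to $t-1-\log t$ on this interval, with $c\le\Psi''\le C$ everywhere. Then $\Psi(t)$ is comparable to $(t-1)^2$.

Consider first the binning step. On a regular bin,

$$\langle\Psi(\tilde q)\rangle_j=\langle\Psi(\Pi q)\rangle_j-\Psi(\langle\Pi q\rangle_j)\le\langle\Psi(\Pi q)\rangle_j.$$

Moreover $q'$ is a constant multiple of $(Kg/g)\Pi q$, where $Kg/g=1-h^2W_j+O(m)$, and $\langle q'\rangle_j=p_j/\alpha_j=1+O(m)$. So $|q'-\tilde q|\le Cm$. On the other bins $m\ge\theta$, so $\Psi(q')\le Cm^2$. In both cases

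$$\langle\Psi(q')\rangle_j\le(1+\gamma)\langle\Psi(\Pi q)\rangle_j+C\gamma^{-1}\langle m^2\rangle_j. \tag{6.1}$$

For the smoothing step, the kernel of $\Pi$ is at least $c$ on $A_j\times A_j$, and $\langle q\rangle_j=1+O(m)$. By uniform convexity, on every bin

$$\Pi\Psi(q)-\Psi(\Pi q)\ge c\big\langle(q-\langle q\rangle_j)^2\big\rangle_j\ge c'\langle\Psi(q)\rangle_j-C\langle m^2\rangle_j. \tag{6.2}$$

Combine (6.1) and (6.2), multiply by $\int_{A_j}\chi^2g^2$ and sum over $j$. The logarithm of $\chi^2g$ is Lipschitz with constant $3\gamma$. So for $\varphi\ge0$ the sum $\sum_j\langle\varphi\rangle_j\int_{A_j}\chi^2g^2$ is within a factor $\mathrm e^{3\gamma}$ of $\int\varphi\chi^2g^2$. For the same reason, $\int(\Pi\varphi)\chi^2g^2\le(1+C\gamma)\int\varphi\chi^2g^2$. Therefore $S_k=\int\Psi(\mu_k/g)\chi^2g^2$ satisfies

$$S_{k+1}\le(1+C\gamma-c)S_k+C\gamma^{-1}\|\chi M\|_2^2.$$

Fix $\gamma$ with $C\gamma\le c/2$. Now $S_k$ is comparable to $\|\chi(\mu_k-g)\|_2^2$, and $|\mu_1-g|\le C(p^*+\alpha^*)$. So (3.1) holds for $\mu_k$, with $b_j$ replaced by $b_j+\mathrm e^{-\eta k}(p_j+\alpha_j)$. As before this implies (3.2), and Proposition 4.4 completes the proof. □

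## 7. The limit of zero bandwidth

The bounds of Section 2 also identify the curve that Blower and Kelsall observed as $h\to0$. It is the ground state of a Schrödinger operator whose potential is constant on the bins.

**Theorem 7.1.** *Fix the bins and the counts. Every sequence of fixed points with $h\to0$ has a subsequence which converges in $L^1$. Each limit $u$ belongs to $\mathbb M\cap W^{1,2}(\mathbb R^d)$ and satisfies $\|u-f\|_1\le C\mathcal D$ for every density $f$. There exists $V$, constant on each occupied bin, such that*

$$\int_AV\varphi^2\le\frac12\int|\nabla\varphi|^2 \tag{7.1}$$

*for all $\varphi\in W^{1,2}(\mathbb R^d)$ that vanish off $A$, with equality for $\varphi=u$. In particular, $\frac12\Delta u+Vu=0$ in the interior of $A$.*

*If $d=1$ and the occupied bins are consecutive intervals, then the limit is unique.*

*Proof.* Let $\mu_h=B\hat f$, with potential $V_h$. By Lemma 2.1 both are bounded as $h\to0$. Pass to a subsequence along which $V_h\to V$ and $\mu_h\to u$ weakly in $L^2$. As $A$ is bounded, $\mathcal F\mu_h\to\mathcal Fu$ pointwise and boundedly.

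We have $\mathcal E(\mu_h)=\int V_h\mu_h^2$, so $\int\min(|\xi|^2,h^{-2})|\mathcal F\mu_h|^2$ is bounded by (2.3). Hence $\mu_h\to u$ in $L^2$ and in $L^1$, and $\hat f=K_h*\mu_h\to u$ in $L^1$. The bin masses and (1.4) pass to the limit.

Fatou's lemma gives $\frac12\int|\nabla u|^2\le\int Vu^2$. On the other hand, (2.4) and (2.3) give $\int V_h\varphi^2\le\mathcal E(\varphi)\le\frac12\int|\nabla\varphi|^2$. This proves (7.1) and the case of equality. The differential equation is the corresponding Euler equation.

Now let $d=1$, and let $u,v$ be two limits. They are $C^1$ on the interval $\bar A$ and vanish at its ends. They are positive inside, since a double zero would force a solution to vanish identically. Their Wronskian $W=u'v-uv'=v^2(u/v)'$ vanishes at both ends. On each bin $W'$ is a constant multiple of $uv$, so $W$ is constant or strictly monotone there. Also $u/v$ takes the value $1$ inside each bin, since the masses agree.

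Suppose that $u\ne v$, and consider the first bin on which they differ. There $W$ starts from zero and is not constant; say that it increases. At the right endpoint $W>0$, so this is not the last bin, and $u/v>1$. In the next bin $u/v$ must return to $1$, so $W$ decreases and is already negative when that happens. That bin therefore ends with $W<0$ and $u/v<1$. Continuing in this way, we find that $W\ne0$ at the right end of $A$, a contradiction. □

On the line, the limit is thus a mass-preserving $C^1$ spline with trigonometric, hyperbolic or linear pieces, positive inside $A$. Although (1.1) prescribes no boundary condition, the limit satisfies the Dirichlet condition at the edge of the occupied region.
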